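# Sharp Limits of Ordinal Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORCU loss of Kim, Chung and Jang aims at predictions that are both unimodal and calibrated. We determine how far this goal can be met, in the worst case over label distributions on $C$ classes, by population minimizers with free logits. For coercive convex losses that classify noiseless labels correctly, we find the exact trade-off between expected calibration error (ECE) and violation of unimodality for every $C\ge3$. Always-unimodal prediction costs an ECE of $1/4$ once $C\ge4$. We then ask for calibration on unimodal distributions only. We show that ORCU preserves stochastic order, and we study all prediction rules with this property. If such a rule is always unimodal, its best possible worst-case error in a class probability is $1/2-\Theta(\log\log C/\log C)$. Allowing $m$ modes changes the limit to $1/(m+1)$. An explicit penalty on adjacent logit gaps attains these limits as $C\to\infty$.

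## I. Introduction

Ordinal classifiers are expected to concentrate probability around one grade and to report confidence that matches their accuracy. Kim, Chung and Jang [1] call this joint requirement *ordinal calibration*. Their loss, ORCU, adds a log-barrier on adjacent logit gaps to a soft-label cross-entropy. They prove that its minimizer for a single label is finite and unimodal, and they note that this is not a population calibration guarantee.

Calibration concerns inputs whose labels are uncertain. We therefore ask: *could a better soft target, a better barrier, or a different convex loss guarantee both properties at the population level?*

Two obstacles prevent this. Under a convex loss, the prediction cannot jump between distant classes, so it must pass through a tie. Under any rule that respects the order of the labels, the predictions for unimodal distributions constrain those for bimodal ones.

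Our **key contributions** are as follows. (i) We determine the exact frontier between ECE and unimodality for coercive convex losses that classify noiseless labels correctly. (ii) We prove that every order-preserving rule with at most $m$ output modes underestimates a class probability of some *unimodal* distribution by at least $1/(m+1)-o(1)$ as $C\to\infty$. This needs neither convexity nor a loss function. (iii) We match that bound with a simple convex loss, and for $m=1$ we find the exact order of the $o(1)$ term. Formal statements and proofs are in the appendix.

## II. Related Work

### A. Ordinal Methods without Worst-Case Limits

Unimodality is commonly encouraged by soft targets [2] or by penalties on adjacent classes [3], [4]. ORCU combines the two. The closest analysis is that of Yamasaki [5], who shows that earlier unimodality regularizers also favor flatter predictions, even when the truth is unimodal. He proposes a regularizer that is minimal on all unimodal predictions. Ben Razon et al. [6] prove that optimal-transport losses are miscalibrated, and they enforce unimodality through the architecture. These works analyze particular methods. We know of no earlier sharp lower bound over the classes of methods considered here.

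### B. Order Preservation and the Mode

Wang et al. [7] build post-hoc calibrators that preserve stochastic order, a property they call ordinal coherence. Our second lower bound applies to every map with that property. The non-elicitability of the mode of a unimodal density [8] is a related obstruction, but it concerns exact point forecasts.

### C. Techniques from Other Settings

Our loss is a relative of taut-string and total-variation density estimation [9], [10] and of nearly-isotonic regression [11]. On unimodal logits, its penalty is a multiple of the zero-margin MbLS penalty [12]. We also use a comparison argument in the style of Topkis [13], and we convexify a loss by adding a large strongly convex term, as in [14]. The main lower bound borrows Khinchin's device of producing unimodal laws by uniform spreading, and Følner's device of averaging over an almost invariant set.

## III. Population Model for Ordinal Calibration

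### A. Losses and Prediction Rules

Let $C\ge3$ and $[C]=\{1,\dots,C\}$. Let $\Delta$ be the set of distributions on $[C]$, and let $e_y$ be the point mass at $y$. The set $\mathcal U\subset\Delta$ of unimodal distributions consists of those with $p_1\le\dots\le p_k\ge\dots\ge p_C$ for some $k$. Put $F_p(k)=\sum_{j\le k}p_j$, and write $p\preceq p'$ if $F_p\ge F_{p'}$. The *predicted class* $\hat y(q)$ is the smallest maximizer of $q$.

Let $p$ be the law of the label given the features a model uses. A loss $\ell$ *outputs* $q=\operatorname{softmax}(z)$ on $p$ if $z\in\mathbb R^C$ minimizes $\sum_y p_y\ell(z,y)$. The theory in [1] treats $p=e_y$. Every $p$ can arise, even from noiseless labels, when the features fail to separate some inputs.

A loss is **admissible** if:

- each $\ell(\cdot,y):\mathbb R^C\to\mathbb R$ is convex;
- these functions are all coercive, or all shift-invariant and coercive on $\mathcal H=\{z:\sum_kz_k=0\}$;
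- every output on $e_y$ predicts $y$.

ORCU is admissible at every barrier scale [1, Appx. IV-B, IV-C].

A **rule** is any map $f:\Delta\to\Delta$. It is **monotone** if $p\preceq p'$ implies $f(p)\preceq f(p')$. In words, raising the labels never lowers the prediction.

### B. Performance Metrics

For $m\ge1$, the prominence of an $(m+1)$-th mode of $q$ is

$$D_m(q)=\max_{i_0<j_1<i_1<\dots<j_m<i_m}\ \min_{1\le l\le m}\big[\min(q_{i_{l-1}},q_{i_l})-q_{j_l}\big]_+,$$

with value $0$ if there is no such chain. We say that $q$ has at most $m$ modes if $D_m(q)=0$. In particular, $D_1(q)=0$ exactly when $q\in\mathcal U$.

For a rule or a loss, with $q$ ranging over its outputs on $p$, define

$$V_m=\sup_{p\in\Delta}D_m(q),\qquad E=\sup_{p\in\Delta}|q_{\hat y(q)}-p_{\hat y(q)}|,\qquad B=\sup_{p\in\mathcal U}\|q-p\|_\infty .$$

The quantity $E$ is the worst-case population ECE. Jensen's inequality bounds the ECE by $E$, and constant features realize each term of the supremum. Likewise, the *bias* $B$ is the worst-case calibration error of a single class when all conditional laws are unimodal.

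## IV. Results and Analyses

### A. The Frontier for Convex Losses

Zero ECE is compatible with unimodality: keep the largest entry of $p$ and spread the remaining mass evenly. Admissible losses cannot approach this. Among those with $V_1\le\delta\le1/2$, the infimum of $E$ is exactly

$$\min\Big\{\frac14,\ \Big(1-\frac2C\Big)\Big(\frac12-\delta\Big)\Big\}\tag{1}$$

(Appx. III). The benchmarks in [1] have $4$, $5$ or $8$ classes. At these sizes, guaranteed unimodality forces a worst-case ECE of at least 25%. A guaranteed ECE of 5% forces $V_1\ge0.4$.

### B. The Frontier for Monotone Rules

**ORCU is monotone.** So is every coercive loss built from ordered soft targets and convex gap penalties that respect label order (Appx. II-A). This covers the hinge and SoftPlus variants in [1].

**Unimodal truth does not remove the obstacle.** Without monotonicity, $B=V_1=0$ is possible: return $p$ if it is unimodal, and the uniform law otherwise. In contrast, every monotone rule satisfies

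$$B+V_m\ \ge\ \frac1{m+1}-O_m\Big(\frac{\log\log C}{\log C}\Big)\tag{2}$$

(Appx. IV-A). For an always-unimodal rule, the proof finds a unimodal distribution in which one class has probability at least $1/2-o(1)$ and receives probability $o(1)$.

**A simple loss attains the limit.** Let $\bar z$ be the mean logit, and set

$$\ell_\lambda(z,y)=-\log\operatorname{softmax}(z)_y+\lambda\Big(z_1-\bar z+\sum_{k=1}^{C-1}[z_{k+1}-z_k]_+\Big).\tag{3}$$

As $\lambda$ varies, this loss matches the whole trade-off (2) up to the error term, for every $m$. It also attains the second branch of (1) for $\delta<1/2$ (Appx. II-B). At $\lambda=(C-2)/(2C-2)$ it is always unimodal and has $B\le1/2-1/C$.

**The slow rate is real.** A rule built from three quantiles shows that the error term in (2) has the right order for $m=1$ (Appx. IV-B):

$$\inf\{B(f): f\text{ monotone},\ V_1(f)=0\}=\frac12-\Theta\Big(\frac{\log\log C}{\log C}\Big).\tag{4}$$

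**Moderate numbers of classes.** The bound (2) is informative only for very large $C$. A direct argument shows that a monotone, always-unimodal rule has $B\ge1/32$ for $C\ge9$ and $B>0.17$ for $C\ge101$ (Appx. IV-C).

## V. Discussion and Conclusion

Within the admissible losses, no choice of target or barrier extends ORCU's per-sample guarantee to a population guarantee of ordinal calibration. Beating (1) requires leaving that class, for example through a unimodal architecture or a post-hoc step. Beating (2) requires more: the method must sometimes shift probability below a threshold when the labels move up.

These are worst-case population statements, and they do not conflict with the benchmark results of [1]. We have not determined the optimal bias at a fixed small $C$, or whether a gap penalty can attain the second-order term in (4).

---

# Appendix

## I. Overview

**Section II** proves that gap losses are monotone and analyzes the loss (3). **Section III** proves the frontier (1). **Section IV** proves (2), (4) and the bound for moderate $C$. Logarithms are natural.

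## II. Structural Theory of Gap Losses

### A. Monotonicity of the Population Minimizer

Write $d_k=z_{k+1}-z_k$. A **gap loss** has the form

$$\ell(z,y)=-\sum_k a_{y,k}\log\operatorname{softmax}(z)_k+\sum_{k<C}\varphi_{k,y}(d_k).$$

Here $a_1\preceq\dots\preceq a_C$ lie in $\Delta$, each $\varphi_{k,y}:\mathbb R\to\mathbb R$ is convex, and each $\varphi_{k,y+1}-\varphi_{k,y}$ is nonincreasing. We also require each $\ell(\cdot,y)$ to be coercive on $\mathcal H$. The risk is strictly convex on $\mathcal H$, so the output is unique and defines a rule.

ORCU is a gap loss. Its targets $a_{y,k}\propto e^{-(y-k)^2}$ have likelihood ratios $a_{y+1,k}/a_{y,k}$ that increase in $k$, so they are stochastically ordered. Its penalty is $\hat I(d_k)$ for $y\le k$ and $\hat I(-d_k)$ for $y>k$, where $\hat I$ is convex and increasing. Coercivity is proved in [1, Appx. IV-B].

**Theorem 1 (Comparison principle).** *The rule of every gap loss is monotone.*

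*Proof.* The cross-entropy term has derivative $F_{a_y}(k)-F_q(k)$ in $d_k$. The output $q$ on $p$ therefore satisfies

$$F_q(k)\in\partial\Psi_{k,p}(d_k),\qquad \Psi_{k,p}(d)=\sum_yp_y\big[F_{a_y}(k)\,d+\varphi_{k,y}(d)\big].$$

Let $p\preceq p'$, with outputs $q,q'$ and gaps $d,d'$. The right derivative of the bracket is nonincreasing in $y$, so $\Psi'_{k,p'}(\cdot+)\le\Psi'_{k,p}(\cdot+)$.

Suppose that $F_{q'}-F_q$ has a positive maximum, first attained at $k$. Then $k<C$, $q'_k>q_k$ and $q'_{k+1}\le q_{k+1}$. Hence $d'_k<d_k$, and convexity gives

$$F_{q'}(k)\le\Psi'_{k,p'}(d'_k+)\le\Psi'_{k,p}(d'_k+)\le\Psi'_{k,p}(d_k-)\le F_q(k).$$

This is a contradiction. ∎

### B. Guarantees for the Explicit Loss

**Theorem 2 (Bias and prominence).** *Let $0<\varepsilon\le1/2$ and $\lambda=\varepsilon C/(C-1)$. Then $\ell_\lambda$ is an admissible gap loss with $E\le\varepsilon$, $B\le\varepsilon$ and, for every $m\ge1$,*

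$$V_m\le\Big[\frac1{m+1}-\frac{C\varepsilon}{C-2}\Big]_+ .$$

*Proof.* The penalty equals $\lambda\sum_k([d_k]_+-(1-k/C)d_k)$, and it is at least $\lambda(\max_kz_k-\bar z)$. Thus $\ell_\lambda$ is a gap loss. A positive $q\in\Delta$ is its output on $p$ exactly when

$$q_k=p_k+\lambda/C+\lambda(u_k-u_{k-1}),\qquad k\in[C],\tag{5}$$

for some $u_k\in[0,1]$ with the following constraints: $u_0=1$ and $u_C=0$; $u_k=1$ if $q_{k+1}>q_k$; and $u_k=0$ if $q_{k+1}<q_k$.

*Confidence.* At $k=\hat y(q)$ we have $u_{k-1}=1$. Hence $q_k-p_k\in[\lambda/C-\lambda,\lambda/C]\subset[-\varepsilon,\varepsilon]$.

*Bias.* For $p\in\mathcal U$, choose $h>0$ with $\sum_j[p_j+\lambda/C-h]_+=\lambda$. Set

$$q_k=\min(p_k+\lambda/C,\ h),\qquad u_k=1-\frac1\lambda\sum_{j\le k}[p_j+\lambda/C-h]_+ .$$

The truncated classes form an interval on which $q$ is constant. Before it, $q$ is nondecreasing and $u_k=1$. From its last class on, $q$ is nonincreasing and $u_k=0$. So (5) holds, and every $q_k-p_k$ lies in $[\lambda/C-\lambda,\lambda/C]$. For $p=e_y$ the output has entries $(1-\lambda)\mathbf 1[k=y]+\lambda/C$. Since $\lambda<1$, it predicts $y$, and the loss is admissible.

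*Prominence.* Suppose a chain attains $D_m(q)>0$. Put $j_0=0$ and $j_{m+1}=C+1$. In each range $j_l<k<j_{l+1}$, take a maximal run $I_l$ of classes on which $q$ attains its maximum over that range. Then $u=1$ on entering $I_l$ and $u=0$ on leaving it. Summing (5) over $I_l$ gives

$$q_{i_l}\le \lambda/C+(p(I_l)-\lambda)/|I_l|.$$

The $m+1$ runs are disjoint, so $q_{i_l}\le\lambda/C+[1/(m+1)-\lambda]_+$ for some $l$.

Similarly, sum (5) over a maximal run of minima strictly between $i_{l-1}$ and $i_l$. This gives $q_{j_l}\ge\lambda/C+\lambda/(C-2)$ for every $l\in[m]$. As $D_m(q)>0$, we obtain $D_m(q)\le1/(m+1)-\lambda-\lambda/(C-2)$, which is the claimed bound. ∎

## III. Exact Frontier for Convex Losses

**Theorem 3 (ECE against unimodality).** *For $C\ge3$ and $0\le\delta\le1/2$, the infimum of $E$ over admissible losses with $V_1\le\delta$ equals (1).*

*Proof.* **Step 1: Lower bound.** Restrict $z$ to $\mathcal H$ if the loss is shift-invariant. Let $p^t=te_1+(1-t)e_C$, and fix a minimizer for $t=1/2$. Its predicted class differs from at least one of $1$ and $C$. Assume it differs from $1$; the other case is the mirror image.

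Let $\Gamma$ be the set of pairs $(t,z)$ such that $t\in[1/2,1]$ and $z$ minimizes the risk under $p^t$. Continuity and coercivity make $\Gamma$ compact. Its fibers over $[1/2,1]$ are nonempty and convex, so $\Gamma$ is connected.

Class $1$ is predicted at $t=1$, but not throughout $\Gamma$. Hence, for some $j\ne1$, some $(t,z)\in\Gamma$ is a limit both of points predicting $1$ and of points predicting $j$. At that point,

$$q_1=q_j=:\rho,\qquad|\rho-t|\le E,\qquad|\rho-p^t_j|\le E.$$

In particular, $\rho\ge1/2-E$. If $j<C$, then $\rho\le E$, so $E\ge1/4$. If $j=C$, some interior class has probability at most $(1-2\rho)/(C-2)$. Therefore

$$\delta\ge\frac{C\rho-1}{C-2}\ge\frac12-\frac{CE}{C-2}.$$

**Step 2: The second branch.** For $\delta<1/2$, apply Theorem 2 with $\varepsilon=(1-2/C)(1/2-\delta)$. For $\delta=1/2$, let $\varepsilon\downarrow0$.

**Step 3: The branch $1/4$.** This branch is smaller only if $C\ge5$. For such $C$ and $0<\tau<1/2$, we construct an admissible loss with $V_1=0$ and $E\le1/4+\tau$.

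Let $\pi(k)$ put mass $1/4$ on class $k$. Let $\pi(k+\frac12)$ put mass $1/4$ on each of $k$ and $k+1$. In both cases, spread the rest evenly over the other classes. Join consecutive distributions by segments, with a smooth parametrization that is constant near the junctions and outside $[1,C]$. This gives a smooth path $\pi(\mu)$ of positive unimodal distributions, each with maximum $1/4$.

Put $\alpha=1/2+\tau$. For $v\in\mathbb R^C$, write $\tilde v_j=v_j-\min_iv_i$. Define

$$P_y(v)=\sum_j\Big((\alpha-\mathbf 1[j=y])\,\tilde v_j+[\tilde v_j-\log9]_+\Big),$$

$$\ell(z,y)=P_y\big(z-\log\pi(\bar z)\big)+K\Big(|\bar z-y|+\frac\tau C(\bar z-y)^2\Big).$$

The first terms of $P_y$ sum to a linear function minus $(\alpha C-1)\min_iv_i$. So $P_y$ is a maximum of finitely many affine functions. After substitution, each is an affine function of $z$ plus a function of $\bar z$ with bounded second derivative. Hence $\ell$ is convex for large $K$. It is coercive because $P_y(v)\ge\alpha\sum_j\tilde v_j-\log9$ and $\log\pi$ is bounded.

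For each value of $\bar z$, the vector $v=z-\log\pi(\bar z)$ ranges over all vectors modulo shifts. The two parts of the risk are therefore minimized separately. In the first part, $\tilde v_j=0$ if $p_j<\alpha$, $\tilde v_j\in[0,\log9]$ if $p_j=\alpha$, and $\tilde v_j=\log9$ if $p_j>\alpha$.

If all $p_j<\alpha$, the output is $\pi(\bar z)$. Its confidence $1/4$ is within $1/4+\tau$ of every $p_j$.

Otherwise, exactly one class $k$ has $p_k\ge\alpha$. Both outward slopes of $\mathbb E|\bar z-Y|$ at $k$ are at least $2\tau$. The slope of the quadratic term there has absolute value below $2\tau$, so $\bar z=k$. The output is $\pi(k)$ with entry $k$ multiplied by a factor in $[1,9]$ and then renormalized. It is unimodal and predicts $k$. Its confidence lies in $[1/4,3/4]$, and equals $3/4$ if $p_k>\alpha$. The error is again at most $1/4+\tau$. Taking $p=e_k$ shows that the loss is admissible. ∎

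## IV. Sharp Bounds for Monotone Rules

### A. Erasure of a Heavy Class

**Theorem 4 (Bias against prominence).** *Let $m\ge1$ and $N\ge3(m+1)$ be integers, and let $C\ge m(N+2)N^{2N+2}$. For every monotone rule $f$, there are $r\in\mathcal U$ and $i\in[C]$ with*

$$r_i\ge\frac1{m+1}-\frac2N,\qquad f(r)_i\le V_m(f)+\frac{(m+1)(2m+1)+1}{N}.$$

For fixed $m$, the largest permitted $N$ is $(1/2+o(1))\log C/\log\log C$. So the theorem implies (2).

The proof places a unimodal law between two laws with $m+1$ atoms. Probability given to its peak must reappear at the corresponding atom, unless it crosses the threshold just below that atom. Averaging over positions and scales shows that little probability crosses.

*Proof.* **Step 1: Laws with $m+1$ atoms.** Put $M=N^2$ and $S=mM^{N+1}$. A configuration $\omega=(x,n,t)$ specifies atoms and levels by

$$i_0=x,\qquad i_l=i_{l-1}+M^{n_l},\qquad \gamma_l=\frac l{m+1}+\frac{2t_l}M\qquad(l\in[m]).$$

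Let $p_\omega$ have distribution function $0$ before $i_0$, $\gamma_l$ on $[i_{l-1},i_l)$, and $1$ from $i_m$ on. Whenever $t\in[0,N]^m$, each atom has mass at least $1/(m+1)-2/N\ge1/N$.

Let $\Omega=[NS]\times[N]^m\times[N]^m$. For $0\le j\le m$, define $T_j\omega$ by three changes:

- lower $n_l$ by one for $l\le j$, and raise it by one for $l>j$;
- lower every $t_l$ by one;
- adjust $x$ so that $i_j$ stays fixed.

Distances from $i_j$ are thus divided by $M$ on the left and multiplied by $M$ on the right. All atoms stay in $[1,(N+2)S]$, which lies within $[1,C]$.

The map $T_j$ is injective and raises $x$ by at most $S$. Each of the $2m+1$ coordinates leaves its range for at most a $1/N$ fraction of $\Omega$. Hence

$$|\Omega\setminus T_j\Omega|=|T_j\Omega\setminus\Omega|\le(2m+1)|\Omega|/N.\tag{6}$$

**Step 2: A unimodal law in between.** Fix $\omega\in\Omega$ and $j$, and put $i=i_j$. Let $p^\circ$ have the atoms of $\omega$, and let $p^\bullet$ have the atoms of $T_j\omega$. Give both the intermediate levels $\gamma_l-1/M$.

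Build $r=r_{\omega,j}$ from $p^\circ$ as follows. Keep the atom at $i$. Spread an atom at $i+d$ uniformly over $i+1,\dots,i+Md$. Spread an atom at $i-d$ uniformly over $i-d,\dots,i-1$.

Each such $d$ is a positive multiple of $M$, so $r_k\le1/M$ for $k\ne i$. Moreover, $r$ is nondecreasing before $i$ and nonincreasing after it, and $r_i\ge1/(m+1)-2/N>1/M$. Thus $r\in\mathcal U$.

At most a $1/M$ fraction of each atom lands to the left of its position in $p^\circ$. At most a $1/M$ fraction lands to the right of its position in $p^\bullet$. Therefore

$$F_{p^\circ}+1/M\ \ge\ F_r\ \ge\ F_{p^\bullet}-1/M.$$

The left side equals $F_{p_\omega}$ wherever $0<F_{p_\omega}<1$. The right side equals $F_{p_{T_j\omega}}$ wherever $0<F_{p_{T_j\omega}}<1$. Finally, $r$ is supported between the first atom of $\omega$ and the last atom of $T_j\omega$. It follows that

$$p_\omega\preceq r_{\omega,j}\preceq p_{T_j\omega}.\tag{7}$$

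**Step 3: Transfer of the peak.** For $\omega\in\Omega\cup T_j\Omega$, let $\theta_j(\omega)=F_{f(p_\omega)}(i_j(\omega)-1)\in[0,1]$. For $\omega\in\Omega$, put $g_j(\omega)=\theta_j(\omega)-\theta_j(T_j\omega)$. By (7) and monotonicity, $g_j(\omega)\ge0$, and

$$f(r_{\omega,j})_{i_j}\le F_{f(p_\omega)}(i_j)-\theta_j(T_j\omega)=f(p_\omega)_{i_j}+g_j(\omega).\tag{8}$$

**Step 4: Averaging.** In $\sum_{\omega\in\Omega}g_j(\omega)$, the values of $\theta_j$ on $\Omega\cap T_j\Omega$ cancel. By (6), the mean of $g_j$ is at most $(2m+1)/N$. Hence some $\omega$ satisfies $\sum_jg_j(\omega)\le(m+1)(2m+1)/N$.

Let $q=f(p_\omega)$. At least $M-1\ge N$ classes lie strictly between any two consecutive atoms, so one of them has $q_k\le1/N$. Thus $\min_jq_{i_j}\le D_m(q)+1/N\le V_m(f)+1/N$. Apply (8) with the minimizing $j$. ∎

### B. A Rule Attaining the Second-Order Term

**Theorem 5 (Sharpness of the rate).** *For all sufficiently large $C$, there is a monotone rule with $V_1=0$ and $B\le1/2-\eta$, where $\eta=\log\log C/(100\log C)$.*

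Together with Theorem 4, this proves (4). The rule stores mass of order $1/\log C$ at each scale of a left tail. When a class has probability close to $1/2$, it can move about $\log\log C$ of these portions to that class.

*Proof.* **Step 1: Construction.** Let $Q(t)=\min\{k:F_p(k)\ge t\}$, and set

$$a=Q(1/3),\qquad c_0=Q(1/2+\eta),\qquad c=\min(c_0,2a),\qquad b=Q(2/3).$$

Then $a\le c\le b$, and each is nondecreasing in $p$. With $\kappa=1/(20\log(C+1))$, put

$$h=\kappa\log\frac{C+1}{1+\min\{b-a,3(c-a)\}},\qquad\sigma=h-\kappa\log\frac{C+1}{1+b-a}.$$

We have $0\le\sigma\le h\le1/20$. Define a distribution function on $[1/2,\infty)$ by

$$G(x)=\begin{cases}\kappa\,\dfrac{2x-1}{2a-1}\,\log\dfrac{C+1}{1+b-x},&x<a,\\[8pt] \dfrac12-\Big(\dfrac12-h\Big)\dfrac{c-x}{c-a},&a\le x<c,\\[8pt] 1-\dfrac12\cdot\dfrac{b-x}{b-c},&c\le x<b,\\[6pt] 1,&x\ge b.\end{cases}$$

This law has a left tail of mass $h-\sigma$ and an atom $\sigma$ at $a$. It also has mass $1/2-h$ uniform on $[a,c]$ and mass $1/2$ uniform on $[c,b]$. A degenerate interval carries an atom. Round to the nearest integer to obtain $g\in\Delta$, and define the output by

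$$q_k=\tfrac35g_k+\tfrac2{5C}.$$

**Step 2: Monotonicity.** The formula for $G$ makes sense for all real $1\le a\le c\le b\le C$. We can pass between two ordered triples by continuously raising $b$, then $c$, then $a$. It suffices to show that $G(x)$ never increases along the way.

The first and third branches are nonincreasing in each parameter. The second is nonincreasing in $b$ and $c$, because $h$ is, and because $(c-x)/(c-a)$ is nondecreasing in $c$.

For the parameter $a$, the one-sided derivatives of $h$ are at most $\kappa/(c-a)$. Those of $(1/2-h)/(c-a)$ are therefore at least $(1/2-h-\kappa)/(c-a)^2>0$. So the second branch is also nonincreasing in $a$.

It remains to check changes of branch. When $b$ passes $x$, the value falls from $1$. When $c$ passes $x$, it falls below $1/2$. When $a$ passes $x$, it goes from $h$ to at most $h-\sigma$, both evaluated at $a=x$. Hence $G$ is monotone in $p$. Rounding and mixing with a fixed law preserve $\preceq$.

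**Step 3: Unimodality.** The first branch of $G$ is a product of nonnegative increasing convex functions. So the tail has a nondecreasing density. If $c=a$, the law is unimodal about $a$.

Otherwise $0<c-a\le a$, and the tail density is at most

$$\frac1{10(2a-1)}+\frac\kappa{1+b-a}\le\frac{1/10+\kappa}{c-a}<\frac{1/2-h}{c-a}.$$

If $\sigma=0$, the density is nondecreasing up to $c$, and the law is unimodal about $c$. If $\sigma>0$, then $b-c>2(c-a)$. The density then drops at $c$, and the law is unimodal about $a$.

In each case the mode is an integer $k$, and any atom lies at $k$. Thus $g$ is nondecreasing below $k$ and nonincreasing above it. Also $g_k\ge(g_{k-1}+g_{k+1})/2$, with entries outside $[C]$ read as zero. So $g_k$ is at least one of its neighbors, and $g$ and $q$ are unimodal.

**Step 4: Overestimation.** If $a=b=k$, then $p_k>1/3$ and $q_k-p_k\le4/15+o(1)$. Otherwise, one of the two uniform pieces is not an atom at $k$. That piece has mass at least $0.45$ and gives at most half of it to $k$. Hence $g_k\le0.775$ and $q_k\le0.465+o(1)$. Both bounds are below $1/2-\eta$ for large $C$.

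**Step 5: Underestimation.** Let $p\in\mathcal U$. We need only consider classes with $p_k>1/2-\eta$. Any such class satisfies $a\le k\le c_0$.

Suppose first that $a<k$. Some class at or below $a$ has mass at least $1/(3a)$. By unimodality, so does every class strictly between $a$ and $k$. Those classes carry less than $1/6+\eta<1/3$ in total, so $k\le2a$. Also $F_p(k)>2/3$. Hence $c=b=k$.

This leaves three cases.

1. If $a=b=k$, then $g_k\ge0.95$, so $p_k-q_k\le0.43$.
2. If $c=k$ and $a<b$, then $p_k\le2/3$ and one uniform piece is an atom at $k$. So $q_k\ge0.27$ and $p_k-q_k<0.4$.
3. If $a=k<c$, then $p_k<1/2+\eta$. It suffices to show that $g_k\ge4\eta$.

In the third case, put $w=c_0-k\ge c-a$. If $w\le\eta^{-1/2}$, the piece on $[a,c]$ gives $g_k\ge0.45/(2w)\ge4\eta$ for large $C$.

If $w>\eta^{-1/2}$, the $w-1$ classes strictly between $k$ and $c_0$ carry less than $2\eta$. One of them has mass below $4\eta/w<p_k$. By unimodality, every class from $c_0$ on also has mass below $4\eta/w$. The classes $c_0,\dots,b$ carry at least $1/6-\eta\ge1/8$, so $1+b-a\ge w/(32\eta)$. Since $1+3(c-a)\le4w$,

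$$g_k\ge\sigma\ge\kappa\log\frac1{128\eta}=(5+o(1))\,\eta\ge4\eta$$

for large $C$. ∎

### C. Moderate Numbers of Classes

**Proposition 1 (Finite-size bound).** *Let $n>w\ge1$ be integers with $2n+w\le C$. Every monotone rule with $V_1=0$ satisfies*

$$B\ge\frac14\cdot\frac w{w+1}\Big(1-\frac{w+2}n\Big).$$

*Proof.* Let $p=(e_n+e_{n+w+1})/2$, $q=f(p)$ and $\alpha=(n-w)/(2n)$. Let $r$ put mass $\alpha$ on class $n$ and mass $1/(2n)$ on each of the next $n+w$ classes. Then $r\in\mathcal U$ and $e_n\preceq p\preceq r$.

Since $f(e_n)_n\ge1-B$ and $f(r)_n\ge\alpha-B$, monotonicity gives $F_q(n-1)\le B$ and $F_q(n)\ge\alpha-B$. The mirror-image argument applies at the other atom.

So $q$ gives each atom at least $\alpha-2B$, and gives the $w$ classes between them at most $1-2\alpha+2B$ in total. Unimodality requires $w(\alpha-2B)\le1-2\alpha+2B$, which rearranges to the claim. ∎

The choices $(n,w)=(4,1)$ and $(48,5)$ give the values quoted in Section IV-B of the main text.
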